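\documentclass[11pt]{article}
\usepackage[letterpaper, total={6.5in, 9in}]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue]{hyperref}
\numberwithin{equation}{section}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{definition}{Definition}[section]
\newtheorem{assumption}{Assumption}

\newcommand{\R}{\mathbb{R}}
\newcommand{\dist}{\operatorname{Dist}}
\newcommand{\diam}{\operatorname{Diam}}
\newcommand{\calF}{\mathcal{F}}
\newcommand{\calL}{\mathcal{L}}
\newcommand{\calS}{\mathcal{S}}
\newcommand{\calX}{\mathcal{X}}

\title{A Direct and Dimension-Free Proof of the Relation Between\\
LP Sharpness and Limiting Error Ratio}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

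\begin{abstract}
The number of iterations that the restarted primal-dual hybrid gradient method
(PDHG) needs on a linear program (LP) can be bounded using two condition
measures, LP sharpness and Limiting Error Ratio. For an LP in $n$ variables with
a unique optimal solution, Xiong and Freund proved that the Limiting Error Ratio
is at most $\sqrt n$ times the relative size of the dual optimal set, divided by
the LP sharpness. Their proof passes through strictly feasible points, a theorem
on primal and dual level sets, and the sharpness of the dual problem. We give a
short proof that replaces all three by one application of LP duality. The new
proof also removes the factor $\sqrt n$, both from the theorem and from the
resulting iteration bounds for restarted PDHG. The constant in the new
inequality is the best possible in every dimension.
\end{abstract}

\section{Introduction}\label{sec:intro}

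The subject of this note is the linear program (LP)
\begin{equation}\label{eq:LP}
  \min_{x\in\R^n}\ c^\top x \qquad \text{s.t.}\quad x\in V_p,\ \ x\ge 0 ,
\end{equation}
where $V_p$ is an affine subspace, such as $\{x: Ax=b\}$. Let $\vec V_p$ be the
linear subspace parallel to $V_p$. Projecting $c$ onto $\vec V_p$ only shifts the
objective on $V_p$ by a constant, so we may require $c\in\vec V_p$. Our standing
hypothesis is the one used in \cite{XFrelation}.

\begin{assumption}\label{assump}
Problem \eqref{eq:LP} attains its optimal value $f^\star$, we have
$c\in\vec V_p$, and each of \eqref{eq:LP} and its dual has a feasible solution
that is not optimal.
\end{assumption}

Put $V_d:=c+\vec V_p^{\perp}$, and let $q\in\vec V_p^\perp$ be the point of $V_p$
nearest to the origin. In the symmetric form of Todd and Ye \cite{ToddYe}, the
primal and dual problems are
\begin{equation}\label{eq:PD}\tag{PD}
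  \min\{c^\top x:\ x\in\calF_p:=V_p\cap\R^n_+\}
  \qquad\text{and}\qquad
  \max\{-q^\top s:\ s\in\calF_d:=V_d\cap\R^n_+\}.
\end{equation}
Call their optimal sets $\calX^\star$ and $\calS^\star$. Under
Assumption~\ref{assump} both sets are nonempty, and the numbers
$\|c\|=\dist(0,V_d)$ and $\|q\|=\dist(0,V_p)$ are positive. The duality gap
$c^\top x+q^\top s$ of a feasible pair equals $x^\top s$. This gives
complementary slackness: for any $x^\star\in\calX^\star$,
\begin{equation}\label{eq:CS}
  \calS^\star=\{s\in\calF_d:\ s_i=0\ \text{ whenever }x^\star_i>0\}.
\end{equation}

Xiong and Freund \cite{XFguarantees} analyzed the restarted primal-dual hybrid
gradient method (PDHG) by means of two condition measures, the Limiting Error
Ratio $\theta_p^\star$ and the LP sharpness $\mu_p$. In
\cite[Theorem~3.1]{XFrelation} they showed that if \eqref{eq:LP} has a unique
optimal solution, then
\begin{equation}\label{eq:XF}
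  \theta_p^\star\ \le\ \frac{\sqrt n}{\mu_p}\cdot
  \frac{\dist(0,\calS^\star)+\diam(\calS^\star)}{\dist(0,V_d)} .
\end{equation}
This note contributes the following.
\begin{enumerate}
  \item We prove \eqref{eq:XF} from the definitions and LP duality alone, under
  the same hypotheses and without the factor $\sqrt n$. The idea is to repair a
  slightly infeasible point by a correction of least objective cost. Duality
  bounds the cost of the correction, and sharpness bounds its length by its
  cost. An example shows that no further constant factor can be gained.
  \item As a consequence, the factor $\sqrt n+1$ in the iteration bounds of
  \cite[Corollary~4.3]{XFrelation} can be replaced by $2$.
\end{enumerate}

The only earlier proof of \eqref{eq:XF} that we know is the original one. It
imports two results: a bound on $\theta_p^\star$ in terms of a strictly feasible
point, from \cite{XFguarantees}, and Freund's theorem relating the depth of a
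primal level set to the size of a dual level set \cite[Theorem~2.1]{Freund}. It
then estimates the two level sets by primal and dual sharpness and lets them
shrink to the optimal sets. From that proof we keep one step, the use of $\mu_p$
to convert an objective gap into a distance. Our other ingredients are classical.
The duality identity that we use is a case of the marginal value formula of Mills
\cite{Mills} and Williams \cite{Williams}. Testing sharpness along feasible
directions is standard, see Burke and Ferris \cite{BurkeFerris}, and dual
arguments for error bounds go back to Hoffman \cite{Hoffman}. The qualitative
fact that a nonempty bounded multiplier set yields a local error bound follows
from work of Gauvin \cite{Gauvin} and Robinson \cite{Robinson}.

\paragraph{Notation.}
The norm $\|\cdot\|$, the distance $\dist$ and the diameter $\diam$ are
Euclidean, and $\|\cdot\|_1$ is the $\ell_1$ norm. The negative part $x^-$ of
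$x\in\R^n$ has entries $x_i^-:=\max\{-x_i,0\}$. Thus $x+x^-\ge0$ and
$\|x^-\|=\dist(x,\R^n_+)$.

\paragraph{Organization.}
Section~\ref{sec:measures} defines the condition measures.
Section~\ref{sec:relation} contains the theorem, its proof and the example.
Section~\ref{sec:PDHG} gives the consequence for restarted PDHG.

\section{The Two Condition Measures}\label{sec:measures}

Both definitions come from \cite{XFguarantees}. We state them for the primal
problem. Exchanging the two problems in \eqref{eq:PD} gives the dual measures
$\theta_d^\star$ and $\mu_d$.

\begin{definition}[Limiting Error Ratio]
Set $\theta(x):=\dist(x,\calF_p)/\dist(x,\R^n_+)$ for $x\in V_p\setminus\calF_p$,
and $\theta(x):=1$ for $x\in\calF_p$. Then
\[
  \theta_p^\star:=\lim_{\varepsilon\searrow0}\
  \sup\{\theta(x):\ x\in V_p,\ \dist(x,\calX^\star)\le\varepsilon\}.
\]
\end{definition}

\begin{definition}[LP sharpness]
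With $H^\star:=\{x:\ c^\top x=f^\star\}$,
\[
  \mu_p:=\inf_{x\in\calF_p\setminus\calX^\star}
  \frac{\dist(x,V_p\cap H^\star)}{\dist(x,\calX^\star)} .
\]
\end{definition}

Because $c\in\vec V_p$, the last numerator equals $(c^\top x-f^\star)/\|c\|$.
Hence $\mu_p$ is the largest constant for which
\begin{equation}\label{eq:sharp}
  \mu_p\,\|c\|\cdot\dist(x,\calX^\star)\ \le\ c^\top x-f^\star
  \qquad\text{for all }x\in\calF_p .
\end{equation}
We have $\mu_p\le1$, since $\calX^\star\subseteq V_p\cap H^\star$, and it is well
known that $\mu_p>0$ \cite{Hoffman}.

We measure the relative sizes of the optimal sets by
\[
  \rho_p:=\sup_{x\in\calX^\star}\frac{\|x\|}{\|q\|}
  \qquad\text{and}\qquad
  \rho_d:=\sup_{s\in\calS^\star}\frac{\|s\|}{\|c\|} .
\]
Both lie in $[1,+\infty]$, as $q$ and $c$ are the least-norm points of $V_p$ and
$V_d$.

\section{Bounding Limiting Error Ratio by LP Sharpness}\label{sec:relation}

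The following theorem is our main result.

\begin{theorem}\label{thm:main}
If Assumption~\ref{assump} holds and \eqref{eq:LP} has a unique optimal solution
$x^\star$, then
\begin{equation}\label{eq:main}
  \theta_p^\star\ \le\ \frac{\rho_d}{\mu_p} .
\end{equation}
\end{theorem}

By the triangle inequality, every $s\in\calS^\star$ satisfies
$\|s\|\le\dist(0,\calS^\star)+\diam(\calS^\star)$. So \eqref{eq:main} implies
\[
  \theta_p^\star\ \le\ \frac{1}{\mu_p}\cdot
  \frac{\dist(0,\calS^\star)+\diam(\calS^\star)}{\dist(0,V_d)} ,
\]
which is \eqref{eq:XF} with $1$ in place of $\sqrt n$. The solution $x^\star$ may
be degenerate, and the dual may have many optimal solutions. The symmetry of
\eqref{eq:PD} gives the same improvement of \cite[Corollary~3.2]{XFrelation}.

\begin{corollary}\label{cor:dual}
If Assumption~\ref{assump} holds and the dual problem in \eqref{eq:PD} has a
unique optimal solution, then $\theta_d^\star\le\rho_p/\mu_d$.
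\end{corollary}

The one tool in the proof is the strong duality theorem
\cite[Theorem~4.4]{BT}: if an LP has an optimal solution, then so does its dual,
and the optimal values agree. For $w\in\R^n$ and $N\subseteq\{1,\dots,n\}$, it
applies to the pair
\begin{equation}\label{eq:pair}
  \min\{c^\top d:\ d\in\vec V_p,\ d_i\ge w_i\text{ for }i\in N\},
  \qquad
  \max\{w^\top s:\ s\in\calF_d,\ s_i=0\text{ for }i\notin N\}.
\end{equation}
Indeed, write $d\in\vec V_p$ as $Ad=0$, and attach multipliers $y$ to these
equations and $s_i\ge0$ to the inequalities. With $s_i:=0$ for $i\notin N$, the
dual constraint is $A^\top y+s=c$, which says that $s\in V_d$.

\begin{proof}[Proof of Theorem~\ref{thm:main}]
We may assume that $K:=\rho_d/\mu_p$ is finite. Given $x\in V_p$, take $w:=x^-$
and $N:=\{i:\ x_i^\star=0\}$ in \eqref{eq:pair}. By \eqref{eq:CS}, the maximum is
then over the nonempty compact set $\calS^\star$. So the two problems have
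optimal solutions $d$ and $s\in\calS^\star$, and $c^\top d=s^\top x^-$.

Since $d_i\ge0$ for $i\in N$, the point $x^\star+td$ is feasible for small $t>0$.
Its distance to $\calX^\star=\{x^\star\}$ is $t\|d\|$. Applying \eqref{eq:sharp}
to this point and dividing by $t$ gives
\[
  \mu_p\,\|c\|\,\|d\|\ \le\ c^\top d\ =\ s^\top x^-\ \le\ \rho_d\,\|c\|\,\|x^-\|,
  \qquad\text{that is,}\qquad \|d\|\le K\|x^-\| .
\]

The point $x+d$ lies in $V_p$, and its coordinates in $N$ are nonnegative because
$d_i\ge x_i^-$ there. Its other coordinates are nonnegative whenever
$(1+K)\|x-x^\star\|\le\min_{i\notin N}x_i^\star$, because
\[
  \|x+d-x^\star\|\ \le\ \|x-x^\star\|+K\|x^-\|\ \le\ (1+K)\|x-x^\star\| .
\]
So every $x\in V_p$ in this neighborhood of $x^\star$ satisfies
$\dist(x,\calF_p)\le\|d\|\le K\dist(x,\R^n_+)$. This gives $\theta(x)\le K$ if
$x$ is infeasible, and otherwise $\theta(x)=1\le K$. Hence
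$\theta_p^\star\le K$.
\end{proof}

\subsection{The constant in the bound cannot be reduced}

Fix $n\ge2$ and put $k:=n-1$. For $\gamma>0$, consider
\[
  \mathrm{LP}_{n,\gamma}:\qquad \min\ x_1+\dots+x_k
  \qquad\text{s.t.}\quad \gamma(x_1+\dots+x_k)+x_n=1,\ \ x\ge0 .
\]
Let $g:=(1,\dots,1,0)$ and $a:=(\gamma,\dots,\gamma,1)$. Then $c$ is the
projection of $g$ onto $a^\perp$, and $\calF_d=\{g+ta:\ t\ge0\}$. The unique
primal optimum is $x^\star=(0,\dots,0,1)$, and \eqref{eq:CS} gives
$\calS^\star=\{g\}$. Neither feasible set is a single point, so
Assumption~\ref{assump} holds.

Every feasible point has the form $z=(u,\,1-\gamma\|u\|_1)$ with $u\in\R^k_+$.
Its objective gap is $\|u\|_1$, and
\[
  \|z-x^\star\|^2=\|u\|^2+\gamma^2\|u\|_1^2\le(1+\gamma^2)\|u\|_1^2 ,
\]
with equality when $u$ has one nonzero entry. Therefore
$\mu_p\|c\|=(1+\gamma^2)^{-1/2}$, while $\rho_d\|c\|=\sqrt k$.

Now let $v:=(1,\dots,1,-k\gamma)\in\vec V_p$ and $x:=x^\star-tv$ with $t>0$. Every
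feasible $z$ satisfies $v^\top(z-x^\star)=(1+k\gamma^2)\|u\|_1\ge0$, so $x^\star$
is the feasible point nearest to $x$. Thus $\theta(x)=\|v\|/\sqrt k$ for every
$t>0$, and
\[
  \sqrt{1+k\gamma^2}\ \le\ \theta_p^\star\ \le\ \frac{\rho_d}{\mu_p}
  \ =\ \sqrt{k+k\gamma^2}.
\]
The two ends coincide when $n=2$. For every $n$, their ratio tends to $1$ as
$\gamma\to\infty$. So in no dimension can the right-hand side of \eqref{eq:main}
be multiplied by a constant smaller than $1$.

\begin{remark}
The proof in \cite{XFrelation} begins by bounding $\theta_p^\star$ by
$\|z-x^\star\|/\min_i z_i$ for a strictly feasible $z$. In
$\mathrm{LP}_{n,\gamma}$ this quotient is always at least
$\sqrt{k+k^2\gamma^2}$, which is asymptotic to $\sqrt{n-1}\cdot\theta_p^\star$ as
$\gamma\to\infty$. That first step therefore already loses a factor of order
$\sqrt n$. We avoid the loss by fitting the correction $d$ to the violation
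$x^-$.
\end{remark}

\section{Complexity Consequence for Restarted PDHG}\label{sec:PDHG}

We now insert Theorem~\ref{thm:main} into the iteration bounds of Xiong and
Freund, as they did with \eqref{eq:XF}. Let $V_p=\{x:Ax=b\}$. Let
$\lambda_{\max}$ and $\lambda_{\min}$ be the largest and smallest nonzero singular
values of $A$, and put $\kappa:=\lambda_{\max}/\lambda_{\min}$. The error of an
iterate $(x,y)$ with slack $s=c-A^\top y$ is
$\max\{\dist(x,\calX^\star),\dist(s,\calS^\star)\}$.

\begin{lemma}[{\cite{XFguarantees}, as stated in
\cite[Lemmas~4.1 and~4.2]{XFrelation}}]\label{lem:PDHG}
Under Assumption~\ref{assump}, run restarted PDHG (Algorithm~1 of
\cite{XFguarantees}) from $(x,y)=(0,0)$, with restart parameter $\beta=1/e$ and
step-sizes $\tau=\omega/(2\kappa)$ and
$\sigma=1/(2\omega\lambda_{\max}\lambda_{\min})$. If the initial error is
$\varepsilon_0$, then an error of at most $\varepsilon\in(0,\varepsilon_0]$ is
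reached within
\[
  5e\,\calL\,\ln\Big(8e\,\calL\,\frac{\varepsilon_0}{\varepsilon}
  \Big(1+\frac{\kappa}{\omega}\Big)(1+\omega)\Big)+1
\]
iterations, for either of the following choices of $\omega$ and $\calL$:
\begin{align}
  \omega&=\frac{\|q\|}{\|c\|}, &
  \calL&=8.5\,\kappa\Big(\frac1{\mu_p}+\frac1{\mu_d}\Big)
  \Big(\theta_p^\star+\theta_d^\star+\frac{\dist(0,\calX^\star)}{\|q\|}
  +\frac{\dist(c,\calS^\star)}{\|c\|}\Big); \label{eq:L1}\\
  \omega&=\frac{\mu_d\|q\|}{\mu_p\|c\|}, &
  \calL&=16\,\kappa\Big(\frac{\theta_p^\star}{\mu_p}+\frac{\theta_d^\star}{\mu_d}
  +\frac{\dist(0,\calX^\star)}{\mu_d\|q\|}
  +\frac{\dist(c,\calS^\star)}{\mu_p\|c\|}\Big). \label{eq:L2}
\end{align}
\end{lemma}

\begin{corollary}\label{cor:PDHG}
Let Assumption~\ref{assump} hold, and let $\calX^\star$ and $\calS^\star$ be
singletons. Then the values of $\calL$ in \eqref{eq:L1} and \eqref{eq:L2} are,
respectively, at most
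\[
  17\,\kappa\Big(\frac1{\mu_p}+\frac1{\mu_d}\Big)
  \Big(\frac{\rho_d}{\mu_p}+\frac{\rho_p}{\mu_d}\Big)
  \qquad\text{and}\qquad
  32\,\kappa\Big(\frac{\rho_d}{\mu_p^2}+\frac{\rho_p}{\mu_d^2}\Big).
\]
\end{corollary}

\begin{proof}
For $s\in\calS^\star$, the vector $s-c$ is orthogonal to $c$, so
$\|s-c\|\le\|s\|$. Theorem~\ref{thm:main} and $\mu_p\le1$ then give
$\theta_p^\star+\dist(c,\calS^\star)/\|c\|\le2\rho_d/\mu_p$. Likewise,
Corollary~\ref{cor:dual} and $\mu_d\le1$ give
$\theta_d^\star+\dist(0,\calX^\star)/\|q\|\le2\rho_p/\mu_d$. Substitute these two
inequalities into \eqref{eq:L1} and \eqref{eq:L2}.
\end{proof}

These are the bounds of \cite[Corollary~4.3]{XFrelation} with $2$ in place of
$\sqrt n+1$. Other iteration bounds, based on level-set geometry, appear in
\cite{XFlevel} and, in closed form for unique optima, in \cite{Xiong}. We do not
claim that Corollary~\ref{cor:PDHG} improves on those.

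\end{document}
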